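\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\setlist{itemsep=0ex, topsep=.5ex}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cf}[1]{\mathbf{1}\{#1\}}
\newcommand{\T}{^{\top}}

\begin{document}
\begin{center}
  \large
  \textbf{The cost of exact sampling for multivariate stable
    distributions}
  \\[1.5ex]
  \normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  The number of queries to the spectral measure needed to sample a
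  $d$-dimensional $\alpha$-stable distribution exactly is studied for
  all $\alpha\in(0,2)$.  If the spectral density ranges between two
  fixed positive constants and is accessed by pointwise evaluation,
  the optimal expected number of evaluations has order
  $d^{\alpha/2}$.  If such a density is taken relative to an unknown
  nondegenerate symmetric probability measure, accessed by independent
  draws, then a single sampler uses $O(K\ln d)$ draws on average,
  where $1/K$ is the smallest eigenvalue of the second moment matrix
  of that measure.  This order is optimal in the worst case among
  samplers that are not told $K$.  In both results the mean of the
  spectral measure has to be supplied when $\alpha=1$.  For an
  arbitrary nondegenerate spectral measure, totally skewed ones
  included, $K^2(\ln K)^{O(1)}$ draws suffice, provided that its mean
  and the bound $K$ are supplied.
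\end{abstract}

\section{Introduction} \label{s:intro}
A univariate stable variable can be generated from two uniform
variables by one formula \cite{cms}; see \cite{dj} for a survey.  In
higher dimensions, such formulas are available for special families,
mainly the sub-Gaussian distributions and those with a finitely
supported spectral measure \cite{mn}.  Outside these families it is
customary to approximate.  One may discretize the spectral measure
\cite{bnr}, truncate the LePage series \cite{bjp, tabbara}, or replace
the small jumps with a normal vector \cite{ar, cr}.  Chi \cite{chi}
took a different route.  He expanded stable densities in spherical
harmonics and obtained exact samplers for polynomial spectral
densities when $\alpha<1$, and also when $\alpha>1$ under a condition
that holds if $\alpha\ge4/3$ or if the distribution is symmetric.  He
left open the question of efficiency.  The aim of the present paper is
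to find how the cost of exact sampling depends on the dimension.  We
know of no published upper or lower bound on this dependence beyond
the special families.

Let $d\ge2$ and $\alpha\in(0,2)$.  For a finite Borel measure
$\lambda$ on the unit sphere $\Sph$, the $\alpha$-stable distribution
$\mu_\lambda$ with spectral measure $\lambda$ and no shift has Fourier
transform $e^{-\Phi}$, where (\cite{sato}, Theorem 14.10)
\begin{align} \label{e:Phi}
  \Phi(z)=\int\psi(\ip zv)\,\lambda(\dd v),\qquad
  \psi(\xi)=
  \begin{cases}
    |\xi|^\alpha\bigl(1-\ii\tan\frac{\pi\alpha}2\sgn\xi\bigr)
    &\alpha\ne1,\\[.5ex]
    |\xi|+\ii\frac2\pi\,\xi\ln|\xi| &\alpha=1.
  \end{cases}
\end{align}
Write $\bar\lambda=\int v\,\lambda(\dd v)$ and call it the mean of
$\lambda$.  Multiplying $\lambda$ by a constant rescales $\mu_\lambda$
and, if $\alpha=1$, shifts it by a multiple of $\bar\lambda$.  So
$\lambda$ may be normalized in any convenient way.  For a probability
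measure $\sigma$ on $\Sph$, put
\begin{align} \label{e:K}
  \Omega=\int vv\T\sigma(\dd v),\qquad
  K(\sigma)=1\big/\min_{|u|=1}u\T\Omega u.
\end{align}
Call $\sigma$ nondegenerate if $K(\sigma)<\infty$.  Since $\Omega$ has
trace 1, $K(\sigma)\ge d$.  A sampler will have no access to $\Phi$ or
to the stable density.  It learns about $\lambda$ through finitely
many queries, each being either the value of a spectral density at one
point or one random direction.  Its output must nevertheless follow
$\mu_\lambda$ exactly, as in the Bernoulli factory problem \cite{ko}.

Section \ref{s:prelim} specifies the model of computation and collects
facts on random matrices.  Section \ref{s:absorb} gives the basic
construction.  It writes $e^{-\Phi}$ as the mean of a product of a
Poisson number of factors, each depending on a single direction.  Such
products are familiar as unbiased estimators \cite{wagner, bprf}, and
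related randomized expansions are used in the exact simulation of
diffusions \cite{bjl}.  The factors are Fourier transforms of signed
distributions, so they cannot be sampled.  However, each one becomes a
probability density when it is convolved with a small univariate
normal distribution in its own direction.  That normal variable is
taken out of a normal component of $\mu_\lambda$.  Each factor
therefore costs only a rank one piece of a covariance matrix, and no
multivariate rejection step is needed.

Sections \ref{s:density} and \ref{s:measure} deal with
$\lambda=P\sigma$, where $\sigma$ is a symmetric probability measure
and $1\le P\le\kappa$ for a fixed $\kappa>1$.  If $\alpha=1$, they
assume that $\bar\lambda$ is known; it is 0 for strictly stable
distributions.  In Section \ref{s:density}, $\sigma$ is uniform.  It
is shown that the optimal expected number of evaluations of $P$ has
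order $d^{\alpha/2}$.  Thus far fewer evaluations are needed than
there are coordinates, yet their number cannot stay bounded, even if
$P$ is known to be even and smooth.  In Section \ref{s:measure},
$\sigma$ is unknown and may be singular, which covers all
nondegenerate symmetric stable distributions.  A sampler with no
information on $\sigma$ other than draws from it is shown to need
$O(K(\sigma)\ln d)$ draws, and this order cannot be improved for such
samplers.

Section \ref{s:general} removes all symmetry assumptions.  The
distribution may then live on a cone and have no normal component, so
a compactly supported substitute is used.  Given the mean of the
normalized spectral measure $\sigma$ and a bound $K\ge K(\sigma)$, the
expected number of draws is at most $K^2$ times a power of $\ln K$.
Unlike the previous bounds, this one is not shown to be optimal.
Section \ref{s:example} applies the results to the polynomial
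densities of \cite{chi}, for every $\alpha$.

\section{Preliminaries} \label{s:prelim}
The letters $C$ and $c$ denote positive constants that may change from
line to line.  They depend only on $\alpha$ and, where it is present,
on $\kappa$.  The standard normal density on $\R$ is $\phi$.  For
symmetric matrices, $A\succeq B$ and $A\succ B$ mean that $A-B$ is
positive semidefinite and positive definite, respectively, and
$\|A\|$ is the operator norm.

\subsection{Samplers and their cost}
As in \cite{devroye}, a sampler is a randomized algorithm that
computes with real numbers.  An \emph{operation} is an arithmetic
operation, a comparison, an evaluation of an elementary function, or
the generation of one uniform, normal, gamma, beta, Poisson or
positive stable variable.  Constants determined by $\alpha$, $\kappa$
and $d$ are regarded as precomputed.  A \emph{query} is an evaluation
of $P$ at a point chosen by the sampler, or an independent draw from
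$\sigma$.  A sampler is \emph{exact} for $\lambda$ if it stops almost
surely and its output follows $\mu_\lambda$.  The lower bounds below
count only queries, and allow arbitrary measurable computation between
them.

\subsection{The L\'evy measure}
By \cite{sato}, Lemma 14.11,
\begin{align} \label{e:LK}
  -\psi(\xi)=\ii b_\alpha\xi+\int_0^\infty
  \bigl(e^{\ii\xi r}-1-\ii\xi r\cf{r\le1}\bigr)\nu(r)\,\dd r,
  \qquad \nu(r)=2c_\alpha r^{-1-\alpha},
\end{align}
where $c_\alpha=\Gamma(1+\alpha)\sin(\pi\alpha/2)/\pi$ and $b_\alpha$
is a real constant.  In particular,
\begin{align} \label{e:cos}
  c_\alpha\int_{\R}(1-\cos\xi y)|y|^{-1-\alpha}\,\dd y=|\xi|^\alpha.
\end{align}
From \eqref{e:Phi}, for $s>0$,
\begin{align} \label{e:scale}
  s^{-\alpha}\Phi(sz)=\Phi(z)+\ii\ip z{a_s},\qquad
  a_s=\cf{\alpha=1}\,\frac{2\ln s}\pi\,\bar\lambda.
\end{align}

\subsection{Sums of rank one matrices}
\begin{lemma} \label{l:matrix}
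  Let $u_1,u_2,\ldots$ be i.i.d.\ vectors in $\R^d$ with
  $|u_i|^2\le b$, let $N$ be an independent Poisson variable with mean
  $n$, and let $S=\sum_{i\le N}u_iu_i\T$.  Let $m_-$ and $m_+$ be the
  smallest and largest eigenvalues of $\E S$.  Then for $y>0$,
  \begin{align} \label{e:chernoff}
    \pr\{S\not\succeq(m_-/2)I\}\le d\,e^{-m_-/(8b)},\qquad
    \pr\{\|S\|\ge y\}\le d\,(em_+/y)^{y/b}.
  \end{align}
  If the $u_i$ are uniform on $\Sph$, then $\E\|S\|\le3+2n/d$.
\end{lemma}
\begin{proof}
  For a sum of a fixed number of independent positive semidefinite
  matrices with norms at most $b$, \eqref{e:chernoff} follows from the
  matrix Chernoff inequality (\cite{tropp}, Theorem 1.1).  Apply it to
  $\sum_{i\le k}\epsilon_iu_iu_i\T$, where the $\epsilon_i$ are
  independent Bernoulli variables with mean $n/k$.  This sum has mean
  $\E S$, and its distribution tends to that of $S$ in total variation
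  as $k\to\infty$.

  For the last claim, condition on $N$ and regard the $u_i$ as the
  directions of the columns of a $d\times N$ standard normal matrix
  $G$.  Then $\E(GG\T\mid u_1,\ldots,u_N)=dS$, so
  $d\E\|S\|\le\E\|G\|^2$.  Now $\E\|G\|\le\sqrt N+\sqrt d$ (\cite{ds},
  Theorem II.13), and $\|G\|$ has variance at most 1 by the Gaussian
  Poincar\'e inequality.  Hence $d\E\|S\|\le2N+2d+1$.
\end{proof}

\section{Absorption of jumps by a normal component} \label{s:absorb}
In this section, $\lambda=P\sigma$, where $\sigma$ is a symmetric
probability measure on $\Sph$ and $P$ belongs to the class
$\mathcal P_\kappa$ of Borel functions on $\Sph$ with values in
$[1,\kappa]$.

A \emph{state} consists of a vector $x\in\R^d$, a matrix
$\Sigma\succeq0$, a number $t\in[0,1]$, and an even Borel function
$\varrho:\R\to[0,c_\alpha/2]$.  The function records symmetric jumps
that have been taken out of $\mu_\lambda$.  To a state attach
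\begin{gather}
  \Psi_\varrho(z)=\Phi(z)-\int\!\!\int_{\R}
  \bigl(1-\cos(y\ip zv)\bigr)\varrho(y)|y|^{-1-\alpha}\,\dd y\,
  \sigma(\dd v), \label{e:Psi}\\
  F(z)=\exp\bigl\{\ii\ip zx-z\T\Sigma z/2-t\Psi_\varrho(z)\bigr\}.
  \nonumber
\end{gather}
By \eqref{e:cos} and $P\ge1$, the real part of $\Psi_\varrho$ is
nonnegative, so $|F|\le1$.  A random change of state will be called
\emph{fair} if, for every $z$, the conditional mean of the new $F(z)$
given the past is the old $F(z)$.

The following univariate distributions are the building blocks.

\begin{lemma} \label{l:kernel}
  There is $\Lambda_0=\Lambda_0(\alpha,\kappa)>0$ with the following
  property.  Let $|b|\le\kappa|b_\alpha|$, let
  $w:\R\to[c_\alpha/2,\kappa c_\alpha]$ be Borel, and let
  \begin{align*}
    \chi(\xi)=\ii b\xi+\int_{\R}
    \bigl(e^{\ii\xi y}-1-\ii\xi y\cf{|y|\le1}\bigr)w(y)
    |y|^{-1-\alpha}\,\dd y.
  \end{align*}
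  Then $e^{-\xi^2/2}[1+\chi(\xi)/\Lambda_0]$ is the characteristic
  function of a random variable $W$, which can be sampled with at most
  $C$ operations and evaluations of $w$ on average.
\end{lemma}

Given a step size $s>0$ and a threshold $\tau\ge s^2$, the next
routine converts part of $\Sigma$ into a reduction of $t$.

\medskip\noindent\emph{Routine $\mathsf{Absorb}(s,\tau)$.}  While
$t>0$ and $\Sigma\succ\tau I$, repeat the following.
\begin{enumerate}
\item Sample an exponential variable $U$ with rate
  $\Lambda=\Lambda_0s^{-\alpha}$.  With $u=\min(U,t)$, set
  $x\leftarrow x+ua_s$ and $t\leftarrow t-u$.
\item If $t$ is still positive, draw $v\sim\sigma$ and evaluate $P(v)$
  and $P(-v)$.  Sample $W$ as in Lemma \ref{l:kernel}, with
  \begin{align} \label{e:bw}
    b=\frac{b_\alpha}2[P(v)-P(-v)],\qquad
    w(y)=c_\alpha P(v\sgn y)-\varrho(sy),\quad y\ne0.
  \end{align}
  Set $x\leftarrow x+sWv$ and $\Sigma\leftarrow\Sigma-s^2vv\T$.
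\end{enumerate}
\medskip

An execution of step 2 is called a \emph{move}.  After a move,
$\Sigma\succ(\tau-s^2)I\succeq0$, so the result is again a state.  By
letting the exponential clock and the draws continue after the routine
stops, one sees that the directions of the moves form an initial
segment of an i.i.d.\ sample from $\sigma$ whose size is Poisson with
mean $t\Lambda$.  Here $t$ is the value at the start of the routine.

\begin{prop} \label{p:absorb}
  Each pass through steps 1 and 2 is fair.  Suppose that an algorithm
  starts from a random state with $\E F=e^{-\Phi}$, makes only fair
  changes, and almost surely reaches $t=0$ after finitely many of
  them.  If it then outputs a sample from $N(x,\Sigma)$, it is exact
  for $\lambda$.
\end{prop}

\noindent\emph{Remark.}  The test $\Sigma\succ\tau I$ is cheap to
repeat.  If it holds before a move, it holds after the move if and
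only if $s^2v\T(\Sigma-\tau I)^{-1}v<1$, and the inverse can then be
updated by the Sherman--Morrison formula.  So the linear algebra takes
$O(d^3)$ operations per call of the routine and $O(d^2)$ per move.

\subsection{Proof of Lemma \ref{l:kernel}}
Put $\ell(y)=\min(y^2,1)$ and
$D(x,y)=\phi(x-y)-\phi(x)-xy\phi(x)\cf{|y|\le1}$.  For a constant
$A\ge\kappa c_\alpha$, define on $\R^2$
\begin{align*}
  f(x,y)=\bigl[w(y)D(x,y)+A\ell(y)\phi(x)\bigr]|y|^{-1-\alpha}
  +bx\phi(x)\cf{1<|y|<2,\ xy>0}.
\end{align*}
Since $\phi(x-y)=\phi(x)e^{xy-y^2/2}$ and $e^u\ge\max(1+u,0)$, we have
$D\ge-\ell(y)\phi(x)$.  Thus $f\ge0$ wherever the last indicator
vanishes.  Where it equals 1, $\phi(x-y)\ge\phi(x)e^{|x|-2}$ and
$|y|^{-1-\alpha}\ge1/8$, so
\begin{align*}
  f(x,y)\ge\frac{\phi(x)}8\Bigl[\frac{c_\alpha}2e^{|x|-2}
  +A-\kappa c_\alpha-8\kappa|b_\alpha||x|\Bigr].
\end{align*}
Fix $A=A(\alpha,\kappa)$ so large that this is nonnegative for all
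$x$, and let $\Lambda_0=A\int\ell(y)|y|^{-1-\alpha}\,\dd y$.

For $|y|\le1$, Taylor's formula gives $|D(x,y)|\le Cy^2e^{-|x|}$.
Hence each term of $f$ is bounded in absolute value by
\begin{align} \label{e:dom}
  C\ell(y)|y|^{-1-\alpha}\bigl(e^{-|x|}+e^{-|x-y|}\bigr),
\end{align}
which is integrable on $\R^2$.  For $x\ne0$, the last indicator in $f$
has integral 1 in $y$.  By Fubini's theorem and
$\int e^{\ii\xi x}x\phi(x)\,\dd x=\ii\xi e^{-\xi^2/2}$,
\begin{align*}
  \iint e^{\ii\xi x}f(x,y)\,\dd x\,\dd y
  =e^{-\xi^2/2}[\Lambda_0+\chi(\xi)].
\end{align*}
Taking $\xi=0$ shows that $f/\Lambda_0$ is a probability density.  Its
first coordinate is the required $W$.  The function \eqref{e:dom} is a
constant multiple of a density that can be sampled by inversion, so
$f/\Lambda_0$ can be sampled by rejection with at most $C$ trials on
average.

\subsection{Proof of Proposition \ref{p:absorb}}
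Let $\chi_v$ be the function $\chi$ that corresponds to \eqref{e:bw}.
Fix $z$ and put $\Psi=\Psi_\varrho(z)+\ii\ip z{a_s}$.  Since $\sigma$
is symmetric,
\begin{align*}
  \Phi(sz)=\frac12\int\bigl[P(v)\psi(s\ip zv)+P(-v)\psi(-s\ip zv)\bigr]
  \sigma(\dd v).
\end{align*}
Insert \eqref{e:LK}, use \eqref{e:scale}, and replace $y$ by $sy$ in
\eqref{e:Psi}.  The result is
$\int\chi_v(s\ip zv)\,\sigma(\dd v)=-s^\alpha\Psi$.  A move multiplies
$F(z)$ by $\exp\{\ii sW\ip zv+s^2\ip zv^2/2\}$.  By Lemma
\ref{l:kernel}, the mean of this factor is
\begin{align*}
  \int\bigl[1+\chi_v(s\ip zv)/\Lambda_0\bigr]\sigma(\dd v)
  =1-\Psi/\Lambda.
\end{align*}
Write $F(z)=F_0e^{-t\Psi}$ with
$F_0=\exp\{\ii\ip z{x+ta_s}-z\T\Sigma z/2\}$.  Step 1 does not change
$F_0$.  So the conditional mean of $F(z)$ after one pass is $F_0$
times
\begin{align*}
  e^{-\Lambda t}+\int_0^t\Lambda e^{-\Lambda u}
  \Bigl(1-\frac\Psi\Lambda\Bigr)e^{-(t-u)\Psi}\,\dd u=e^{-t\Psi}.
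\end{align*}
Thus the pass is fair.  Under the assumptions on the algorithm, the
successive values of $F(z)$ form a bounded martingale with mean
$e^{-\Phi(z)}$.  Its final value is the conditional characteristic
function of the output, and the claim follows by dominated
convergence.

\section{Sampling when the reference measure is uniform}
\label{s:density}
Let $\omega$ be the uniform probability measure on $\Sph$.  A draw
from $\omega$ takes $O(d)$ operations, so here the only queries are
the evaluations of $P$.

\begin{theorem} \label{t:density}
  Let $\alpha\in(0,2)$, $\kappa>1$, and $\lambda=P\omega$.  If
  $\alpha=1$, let $\bar\lambda$ be supplied to the sampler.
  \begin{enumerate}[label=\arabic*)]
  \item There is a sampler that is exact for every
    $P\in\mathcal P_\kappa$ and that uses, on average, at most
    $Cd^{\alpha/2}$ evaluations of $P$ and $Cd^{1+\alpha}$ operations.
  \item Let a sampler be exact for every even $C^\infty$ function
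    $P\in\mathcal P_\kappa$.  Then its expected number of evaluations
    when $P\equiv1$ is at least $(\kappa-1)d^{\alpha/2}/(2e)$.
  \end{enumerate}
\end{theorem}

\noindent\emph{Remark.}
\begin{enumerate}[label=\arabic*)]
\item The upper bound needs no regularity of $P$.
\item The proof of the lower bound is a continuous version of the
  block sensitivity argument for decision trees \cite{nisan}.  The
  order $d^{\alpha/2}$ also occurs as the smallest possible total
  $\ell_\alpha$ sensitivity in work on subspace embeddings \cite{wy}.
\end{enumerate}

Both parts involve $m_d=\int|v_1|^\alpha\,\omega(\dd v)$, which
satisfies
\begin{align} \label{e:md}
  cd^{-\alpha/2}\le m_d\le d^{-\alpha/2}.
\end{align}
The upper bound is Jensen's inequality.  The lower bound follows from
$\E|G_1|^\alpha=m_d\E|G|^\alpha\le m_dd^{\alpha/2}$, where
$G\sim N(0,I)$.

\subsection{Proof of the upper bound}
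Take $\sigma=\omega$ and $\varrho\equiv c_\alpha/2$.  By
\eqref{e:cos}, $\Phi(z)=\Psi_\varrho(z)+m_d|z|^\alpha/2$.  Sample
$\zeta>0$ with $\E e^{-u\zeta}=e^{-u^{\alpha/2}}$, and start from
\begin{align*}
  x=0,\qquad t=1,\qquad \Sigma=\rho^2I,\quad\text{where }
  \rho^2=2(m_d/2)^{2/\alpha}\zeta.
\end{align*}
Then $\E F=e^{-\Phi}$.  Let $q=(2+\alpha)/(2-\alpha)>1$.  For
$k=1,2,\ldots$, until $t=0$, call $\mathsf{Absorb}(s_k,\tau_k)$ with
\begin{align*}
  s_k^2=2^{-(q+1)k}\rho^2,\qquad \tau_k=2^{-k}\rho^2+s_k^2.
\end{align*}
Then output a sample from $N(x,\Sigma)$.  Let $J$ be the number of
calls and $N$ the total number of moves.

Condition on $\zeta$ and put $T=\Lambda_0\rho^{-\alpha}$.  Since
$(q+1)\alpha/2=q-1$, the rate in call $k$ is $\Lambda_k=T2^{(q-1)k}$.
The directions used in that call are among $N_k$ uniform vectors, where
$N_k$ is Poisson with mean $\Lambda_k$, and $N_k$ and the vectors are
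independent of the earlier calls.  Let $S_k$ be the sum of $vv\T$ over
these vectors.

By induction, call $k$ starts with $\Sigma\succeq2^{1-k}\rho^2I$.  So
it can end with $t>0$ only if
$2^{1-k}\rho^2-s_k^2\|S_k\|\le\tau_k$, that is,
$\|S_k\|\ge2^{qk}-1$.  Since $2^{qk}-1\ge2^{qk-1}$, by Lemma
\ref{l:matrix} and Markov's inequality this has probability at most
\begin{align*}
  (3+2\Lambda_k/d)\,2^{1-qk}\le D2^{-k},\qquad D=6+4T/d.
\end{align*}
With $k_0=\lceil\log_2D\rceil$, it follows that
\begin{align} \label{e:J}
  \pr\{J>k_0+i\mid\zeta\}\le2^{-i(i+1)/2},\qquad i\ge0.
\end{align}
Thus $J<\infty$ almost surely, and the sampler is exact by Proposition
\ref{p:absorb}.

Next, $N\le\sum_kN_k\cf{J\ge k}$.  Given $\zeta$, the variable $N_k$
is independent of $\{J\ge k\}$ and has $L^4$ norm at most
$C(1+\Lambda_k)$.  By Minkowski's inequality and \eqref{e:J},
\begin{align*}
  \E(N^4\mid\zeta)^{1/4}
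  \le C(1+T)\sum_{k\ge1}2^{(q-1)k}\pr\{J\ge k\mid\zeta\}^{1/4}
  \le C(1+T)D^{q-1}.
\end{align*}
By \eqref{e:md}, $T\le Cd^{\alpha/2}\zeta^{-\alpha/2}$, and hence
$D\le C(1+\zeta^{-\alpha/2})$.  All negative moments of $\zeta$ are
finite, because
$\Gamma(p)\E\zeta^{-p}=\int_0^\infty u^{p-1}e^{-u^{\alpha/2}}\dd u$.
Therefore $\E N^4\le Cd^{2\alpha}$ and $\E J^2\le C$.  The number of
evaluations is $2N$, and its mean is at most $Cd^{\alpha/2}$.

To count operations, keep an orthonormal basis of the span of the
directions used so far.  The span has dimension at most $\min(N,d)$,
and $\Sigma=\rho^2I$ on its orthogonal complement.  If the linear
algebra is done in this basis, a move costs $O(dN)$ operations on
average, while the start of a call and the final output cost
$O(d(N+1)^2)$ each.  The expected total is at most
$Cd\E[J(N+1)^2]\le Cd^{1+\alpha}$ by the Cauchy--Schwarz inequality.

\subsection{Proof of the lower bound}
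Fix $\delta>0$.  Choose finitely many disjoint symmetric open sets
$O_j\subset\Sph$, each lying within distance $\delta$ of a pair
$\{\pm u_j\}\subset\Sph$, and even $C^\infty$ functions
$f_j:\Sph\to[0,1]$ vanishing off $O_j$, such that
$\sum_j\int f_j\,\dd\omega\ge1-\delta$.  Let $P_j=1+(\kappa-1)f_j$.
The measures $\omega$ and $P_j\omega$ all have mean 0.

Run the sampler on $P\equiv1$ and on each $P_j$ with the same random
numbers, and denote the outputs by $X$ and $X_j$.  Let $H_j$ be the
event that the run on $P\equiv1$ makes an evaluation in $O_j$.  Off
$H_j$, the runs on $1$ and on $P_j$ receive the same answers, so
$X=X_j$.  Let $z_j=m_d^{-1/\alpha}u_j$.  By exactness,
\begin{align*}
  \E e^{\ii\ip{z_j}X}=e^{-1},\qquad
  \E e^{\ii\ip{z_j}{X_j}}=e^{-1-\epsilon_j},\qquad
  \epsilon_j=\frac{\kappa-1}{m_d}\int|\ip{u_j}v|^\alpha f_j(v)\,
  \omega(\dd v).
\end{align*}
Hence $2\pr(H_j)\ge e^{-1}(1-e^{-\epsilon_j})$.  Since the $O_j$ are
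disjoint, the expected number of evaluations on $P\equiv1$ is at least
\begin{align*}
  \sum_j\pr(H_j)\ge\frac1{2e}\sum_j(1-e^{-\epsilon_j}).
\end{align*}
As $\delta\to0$, $\max_j\epsilon_j\to0$ and
$\sum_j\epsilon_j\to(\kappa-1)/m_d$.  The claim follows from
\eqref{e:md}.

\section{Sampling when the reference measure is unknown}
\label{s:measure}
If $\sigma$ is accessible only through draws, the normal component has
to be built from the draws as well.

\begin{theorem} \label{t:measure}
  Let $\alpha\in(0,2)$, $\kappa\ge1$, and $\lambda=P\sigma$.  If
  $\alpha=1$, let $\bar\lambda$ be supplied to the sampler.  Apart
  from queries, it receives no other information on $\sigma$ or $P$.
  \begin{enumerate}[label=\arabic*)]
  \item There is a sampler that is exact for every nondegenerate
    symmetric probability measure $\sigma$ on $\Sph$ and every
    $P\in\mathcal P_\kappa$.  With $K=K(\sigma)$, it uses on average
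    at most $CK\ln d$ queries and $Cd^2K\ln^2K$ operations.
  \item Let a sampler be exact for $P\equiv1$ and every nondegenerate
    symmetric $\sigma$.  Then for each $K\ge d$ there is such a
    $\sigma$, with $K(\sigma)=K$, on which it makes at least $K\ln d$
    draws on average.
  \end{enumerate}
\end{theorem}

\noindent\emph{Remark.}
\begin{enumerate}[label=\arabic*)]
\item With $P\equiv1$, every nondegenerate symmetric stable
  distribution with a normalized spectral measure is sampled from
  draws of that measure alone, for every $\alpha$.
\item Up to a constant factor, every $\lambda$ with
  $\lambda(-B)\le\kappa\lambda(B)$ for all Borel $B$ has the form
  $P\sigma$.  Take $\sigma$ proportional to the minimum of $\lambda$
  and its reflection.
\end{enumerate}

\subsection{Proof of the upper bound}
Let $c_0=c_\alpha/8$.  Since $\alpha<2$, we can fix $\eta\in(0,1)$ so
small that $\gamma=\Lambda_0\eta^{-\alpha}/c_0$ satisfies
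\begin{align} \label{e:eta}
  \gamma\ge1,\qquad 3\gamma\eta^2\le1/4.
\end{align}
Start from $x=0$, $\Sigma=0$, $t=1$, $\varrho=0$, so that
$F=e^{-\Phi}$.  For $k=1,2,\ldots$, until $t=0$, perform the following
round.
\begin{enumerate}[label=(\alph*)]
\item Put $n=4^k$ and $h=h_k=(c_0t/n)^{1/\alpha}$.  Draw a Poisson
  number, with mean $n$, of directions from $\sigma$, and let $S$ be
  the sum of $vv\T$ over them.  Set
  \begin{align*}
    \Sigma\leftarrow\Sigma+h^2S,\qquad
    \varrho(y)\leftarrow\varrho(y)+c_0|y/h|^{1+\alpha}\phi(y/h).
  \end{align*}
\item Call $\mathsf{Absorb}(s,s^2)$ with $s=\eta h$.
\end{enumerate}
Then output a sample from $N(x,\Sigma)$.

First, $\varrho$ stays in the permitted range.  Since $t$ does not
increase, $h_{k+1}\le4^{-1/\alpha}h_k\le h_k/2$.  Also,
$u^{1+\alpha}\phi(u)\le\min(u,1/u)$ for $u>0$, as $u^4\phi(u)<1$.
Summing two geometric series gives $\varrho\le4c_0=c_\alpha/2$.

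Second, (a) is fair.  By \eqref{e:Psi}, it decreases
$t\Psi_\varrho(z)$ by
\begin{align*}
  \Delta=n\int\bigl(1-e^{-h^2\ip zv^2/2}\bigr)\sigma(\dd v),
\end{align*}
while $\E\exp\{-h^2z\T Sz/2\}=e^{-\Delta}$.

Now condition on the past at the start of round $k$.  The directions
used in (b) are among a Poisson number of draws with mean
$t\Lambda_0s^{-\alpha}=\gamma n$.  Let $S'$ be the sum of $vv\T$ over
all of these.  The vectors $\Omega^{-1/2}v$ have second moment matrix
$I$ and squared norm at most $K$.  By \eqref{e:chernoff} and
$(e/3)^3\le e^{-1/8}$, the relations
\begin{align*}
  S\succeq(n/2)\Omega,\qquad S'\preceq3\gamma n\Omega
\end{align*}
both hold except with probability at most $2de^{-n/(8K)}$.  If they
hold and $n\ge4K$, then by \eqref{e:eta}, throughout (b),
\begin{align*}
  \Sigma\succeq h^2(S-\eta^2S')\succeq\frac{h^2n}4\,\Omega
  \succeq h^2I\succ s^2I,
\end{align*}
so (b) ends with $t=0$.  If $n<4K$, then $2de^{-n/(8K)}>1$.  In either
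case, round $k+1$ is reached with probability at most
\begin{align*}
  p_k=\min\bigl\{1,\ 2d\exp(-4^k/(8K))\bigr\}.
\end{align*}
Thus the sampler stops, and it is exact by Proposition
\ref{p:absorb}.  Round $k$ uses on average at most $C4^k$ queries, and
$\sum_{k\ge0}4^kp_k\le CK\ln d$.  In round $k$, $\varrho$ is a sum of
$k$ terms, so the round takes on average at most $C[d^3+(d^2+k)4^k]$
operations.  Summing with weights $p_{k-1}$ and using $d\le K$ gives
the bound $Cd^2K\ln^2K$.

\subsection{Proof of the lower bound}
Let $e_1,\ldots,e_d$ be the standard basis.  Let $\sigma$ be the
symmetric probability measure that gives mass $1/K$ to $\{\pm e_j\}$
for each $j<d$, and the rest to $\{\pm e_d\}$.  Since $K\ge d$,
$K(\sigma)=K$.

Fix $j<d$, and let $H_j$ be the event that the sampler stops without
having drawn $\pm e_j$.  For $0<\epsilon<1$, let $\sigma_\epsilon$ be
the nondegenerate measure obtained by moving the atoms $\pm e_j$ to
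$\pm(\epsilon e_j+\sqrt{1-\epsilon^2}\,e_d)$.  Couple the runs on
$\sigma$ and $\sigma_\epsilon$ by this displacement and by common
random numbers, and denote the outputs by $X$ and $X^\epsilon$.  They
agree on $H_j$.  By exactness and \eqref{e:Phi}, the coordinate
$X^\epsilon_j$ has the distribution of $\epsilon X_j$.  So for
$\delta>0$,
\begin{align*}
  \pr(H_j\cap\{|X_j|>\delta\})\le\pr\{\epsilon|X_j|>\delta\}.
\end{align*}
Let $\epsilon\to0$ and then $\delta\to0$.  Since $X_j$ has a density,
$\pr(H_j)=0$.  The sampler must therefore draw each of $d-1$ pairs of
probability $1/K$.  The expected time needed for this is
$K\sum_{i=1}^{d-1}1/i\ge K\ln d$.

\section{Sampling when the spectral measure is arbitrary}
\label{s:general}
In this section, $\lambda=\sigma$ is a probability measure on $\Sph$
with no symmetry assumed, and the only queries are draws from it.

\begin{theorem} \label{t:general}
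  Let $\alpha\in(0,2)$.  There is a sampler that, given a number $K$
  and the mean $\bar\sigma$, is exact for every probability measure
  $\sigma$ on $\Sph$ with $K(\sigma)\le K$.  On average it uses at
  most
  \begin{align*}
    CK^2(\ln K)^{(2+3\alpha)/(2-\alpha)}
  \end{align*}
  draws, and at most $Cd^2$ times this number of operations.
\end{theorem}

\noindent\emph{Remark.}  We do not know whether the exponent 2 can be
lowered to 1, as in Theorem \ref{t:measure}.  The second factor $K$ is
spent on fitting an ellipsoid inside the range of a sum of bounded
jumps.
\medskip

By \eqref{e:LK}, the jumps $rv$ of $\mu_\sigma$ have intensity
$\nu(r)\,\dd r\,\sigma(\dd v)$.  Fix for the moment $\epsilon\in(0,1]$.
For $0\le r\le\epsilon$, let $\pi_r$ be the distribution of the
compensated sum of the jumps with length in $(r,\epsilon]$, so that
\begin{align*}
  \widehat\pi_r(z)=\exp\int_r^\epsilon\!\!\int
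  \bigl(e^{\ii u\ip zv}-1-\ii u\ip zv\bigr)\sigma(\dd v)\,\nu(u)\,\dd u.
\end{align*}
Then $\mu_\sigma$ is the convolution of $\pi_0$, the compound Poisson
distribution of the jumps longer than $\epsilon$, and a point mass at
a known multiple of $\bar\sigma$.  If $r>0$, then $\pi_r$ can be
sampled directly with at most $Cr^{-\alpha}$ draws on average, because
$\bar\sigma$ is known.  The task is therefore to dispose of the
shortest jumps.

\subsection{Absorption by a compactly supported component}
For $k\ge d$, let $\theta_k$ consist of the first $d$ coordinates of a
uniform point on the unit sphere of $\R^k$.  For $\rho>0$ and
$Q\succeq0$, let $B(\rho,Q,k)$ be the distribution of
$\rho Q^{1/2}\theta_k$.  By rotation invariance, a Cholesky factor can
replace $Q^{1/2}$ in computations.

\begin{lemma} \label{l:ball}
  Let $L=2\lceil\ln d\rceil$, let $M\ge2d+14$ be an integer, and let
  $Q_0\succeq I$ and $\rho_0\ge R>0$.  Suppose that
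  \begin{align*}
    \vartheta(r)=\frac L{R^2}\int_0^ru^2\nu(u)\,\dd u
    \quad\text{satisfies}\quad\vartheta(\epsilon)\le\frac18.
  \end{align*}
  Given $r_0\in[0,\epsilon)$, one can sample a pair
  $(Y,r_*)\in\R^d\times(r_0,\epsilon]$, with at most $M$ draws and on
  average $CMd^3$ operations, such that
  \begin{align} \label{e:ball1}
    B(\rho_0,Q_0,M)*\pi_{r_0}=\E(\delta_Y*\pi_{r_*})
  \end{align}
  and, with $\beta=\|Q_0^{-1/2}\Omega Q_0^{-1/2}\|$,
  \begin{align} \label{e:ball2}
    \pr\{r_*\le r\}\le C(1+M\beta)(r/\epsilon)^{2-\alpha},
    \qquad 0<r<\epsilon.
  \end{align}
\end{lemma}

\begin{proof}
  Consider tuples $(x,\rho,Q,k,r_1)$, each representing the
  distribution $\delta_x*B(\rho,Q,k)*\pi_{r_1}$.  The initial tuple is
  $(0,\rho_0,Q_0,M,r_0)$.  Call a tuple \emph{usable} if
  \begin{align} \label{e:usable}
    r_1<\epsilon,\qquad k\ge M/2,\qquad\rho\ge R/2,\qquad
    Q\succeq I/L.
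  \end{align}
  We construct a random step from a usable tuple that preserves the
  represented distribution in the mean.

  \smallskip\emph{A nonnegative function.}
  On $\R^{k-6}$, write $y=(y_1,y')$ and
  \begin{align*}
    g_a(y)=(a-|y|^2)_+^2,\qquad
    Z(a)=\int g_a=Z(1)\,a^{(k-2)/2}.
  \end{align*}
  Then $g_a/Z(a)$ is the density of the first $k-6$ coordinates of a
  uniform point on the sphere of radius $\sqrt a$ in $\R^k$.  For
  $u>0$, let
  \begin{align*}
    H_{a,u}(y)=g_a(y-ue_1)-g_a(y)+u\,\partial_{y_1}g_a(y)
    +u^2\partial_ag_a(y).
  \end{align*}
  By the convexity of $s\mapsto s_+^2$,
  \begin{align*}
    g_a(y-ue_1)-g_a(y)\ge2(a-|y|^2)_+(2uy_1-u^2)
    =-u\,\partial_{y_1}g_a(y)-u^2\partial_ag_a(y).
  \end{align*}
  So $H_{a,u}\ge0$.  The first three terms of $H_{a,u}$ together have
  integral 0 in $y_1$.  Hence $\int H_{a,u}=u^2Z'(a)$ and
  \begin{align*}
    \int H_{a,u}(y)\,\dd y_1=\tfrac83u^2(a-|y'|^2)_+^{3/2}.
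  \end{align*}
  Thus, under the normalized density $H_{a,u}$, $|y'|^2/a$ has the
  beta distribution with parameters $(k-7)/2$ and $5/2$.  The
  direction of $y'$ is uniform and independent of $(y_1,|y'|)$.  Given
  $b=a-|y'|^2$, as a function of $y_1$, $H_{a,u}$ is at most $Cu^2b$
  by Taylor's formula, and it vanishes outside two intervals of length
  $2\sqrt b$.  So $(y_1,|y'|)$ can be sampled, using rejection for
  $y_1$, with at most $C$ operations on average.

  \smallskip\emph{The step.}
  For $r_1\le r\le\epsilon$, put
  $a(r)=\rho^2-R^2[\vartheta(r)-\vartheta(r_1)]$.  By
  \eqref{e:usable}, $a(r)\ge R^2/8$.  By inversion, sample
  $\tau\in(r_1,\epsilon)\cup\{\infty\}$ with
  \begin{align} \label{e:tau}
    \pr\{\tau>r\}=\frac{Z(a(r))}{Z(\rho^2)}
    =\Bigl(\frac{a(r)}{\rho^2}\Bigr)^{(k-2)/2},\qquad
    r_1\le r\le\epsilon.
  \end{align}
  If $\tau=\infty$, the new tuple is
  $(x,\sqrt{a(\epsilon)},Q,k,\epsilon)$.  Otherwise, draw
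  $v\sim\sigma$, sample $(y_1,|y'|)$ from $H_{a,u}$ with $a=a(\tau)$
  and $u=\tau\sqrt L$, and let the new tuple be
  \begin{align} \label{e:new}
    \bigl(x+y_1v/\sqrt L,\ \ |y'|,\ \ Q-vv\T/L,\ \ k-7,\ \ \tau\bigr).
  \end{align}
  It is well defined, as $Q-vv\T/L\succeq0$ and $k-7\ge d$.

  To verify the step, let $A_v$ be the $d\times(k-6)$ matrix with
  column blocks $v/\sqrt L$, $(Q-vv\T/L)^{1/2}$ and 0.  Then
  $A_vA_v\T=Q$.  Since $g_a$ is radial,
  $f_a(z)=\widehat g_a(A_v\T z)$ does not depend on $v$, and
  $f_a/Z(a)$ is the Fourier transform of $B(\sqrt a,Q,k)$.  Moreover,
  \begin{align*}
    \widehat H_{a,r\sqrt L}(A_v\T z)
    =\bigl(e^{\ii r\ip zv}-1-\ii r\ip zv\bigr)f_a(z)
    +Lr^2\partial_af_a(z).
  \end{align*}
  As $a'(r)=-Lr^2\nu(r)$, differentiating
  $f_{a(r)}(z)\widehat\pi_r(z)$ in $r$ and integrating over
  $(r_1,\epsilon)$ gives
  \begin{align*}
    f_{\rho^2}(z)\widehat\pi_{r_1}(z)=f_{a(\epsilon)}(z)
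    +\int_{r_1}^\epsilon\!\!\int
    \widehat H_{a(r),r\sqrt L}(A_v\T z)\,\widehat\pi_r(z)\,
    \sigma(\dd v)\,\nu(r)\,\dd r.
  \end{align*}
  Divide by $Z(\rho^2)$ and note that
  $\nu(r)\int H_{a(r),r\sqrt L}=-\frac{\dd}{\dd r}Z(a(r))$.  The right
  hand side becomes a mixture of characteristic functions with the
  weights \eqref{e:tau}.  Given $v$, $y_1$ and $|y'|$, the vector
  $A_vy-y_1v/\sqrt L$ follows $B(|y'|,Q-vv\T/L,k-7)$.  So the step
  preserves the represented distribution in the mean.

  Repeat the step until the tuple is not usable, which takes at most
  $M/14+1$ steps.  For the final tuple, put $r_*=r_1$ and sample $Y$
  from $\delta_x*B(\rho,Q,k)$.  This gives \eqref{e:ball1} at the
  stated cost.

  \smallskip\emph{Proof of \eqref{e:ball2}.}
  By \eqref{e:tau}, the hazard rate of $\tau$ at $r$ is
  $(k-2)R^2\vartheta'(r)/(2a(r))\le4M\vartheta'(r)$.  So the
  successive pairs $(\tau,v)$ can be realized as a subset of a Poisson
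  process with intensity $4M\vartheta'(r)\,\dd r\,\sigma(\dd v)$.  Fix
  $r<\epsilon$.  The number of steps with $\tau\le r$ then has mean at
  most $4M\vartheta(r)$.  If $r_*\le r$, these steps have violated one
  of the last three conditions in \eqref{e:usable}.

  A violation of $k\ge M/2$ needs more than $M/14$ steps.  By Markov's
  inequality, it has probability at most $56\vartheta(r)$.

  A step of the form \eqref{e:new} multiplies $\rho^2$ by the two
  factors $a(\tau)/\rho^2$ and $|y'|^2/a(\tau)$, both in $[0,1]$.  The
  first falls short of 1 by at most
  $4[\vartheta(\tau)-\vartheta(r_1)]$.  The second falls short of 1 by
  $5/(k-2)\le C/M$ in conditional mean.  So the total shortfall over
  the steps with $\tau\le r$ has mean at most $C\vartheta(r)$.  If
  $\rho<R/2$, the product of the factors is less than $1/4$, and the
  total shortfall exceeds $3/4$.  This has probability at most
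  $C\vartheta(r)$.

  Finally, let $S'$ be the sum of $Q_0^{-1/2}vv\T Q_0^{-1/2}$ over the
  points of the Poisson process in $(0,r]$.  If $\|S'\|<L/2$, then
  $Q\succeq Q_0/2\succeq I/L$.  The summands have norm at most 1, and
  $m_+=\|\E S'\|=4M\beta\vartheta(r)$.  By \eqref{e:chernoff} and
  $L/2\ge\max(1,\ln d)$,
  \begin{align*}
    \pr\{\|S'\|\ge L/2\}\le\min\{1,(e^2m_+)^{L/2}\}\le e^2m_+.
  \end{align*}
  Since $\vartheta(r)\le(r/\epsilon)^{2-\alpha}$, the three bounds
  yield \eqref{e:ball2}.
\end{proof}

\subsection{Proof of Theorem \ref{t:general}}
Let $m$ be the least integer greater than $\alpha/(2-\alpha)$.  The
sampler first extracts $m$ components of the form $B(\rho,Q,M)$ from
the jumps, and then applies Lemma \ref{l:ball} to each in turn.

\smallskip\emph{Extraction.}
For an integer $j\ge1$, put
\begin{align*}
  \ell=2^{-j},\qquad h=\frac\ell{2j},\qquad
  n=n_j=h\nu(2\ell)=\frac{c_\alpha(2\ell)^{-\alpha}}{2j},\qquad
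  M=\lceil\sqrt n\rceil.
\end{align*}
Let $j_0$ be the least integer such that $j\ge4\sqrt m$ and
$n_j\ge81K^2$ for all $j\ge j_0$.  Then
\begin{align} \label{e:j0}
  j_0\le C\ln K,\qquad 2^{\alpha j_0}\le CK^2\ln K.
\end{align}
For $j\ge j_0$ we have $2d+14\le M\le2\sqrt n\le n/(2K)$.

Take $N$ directions $v_i\sim\sigma$, where $N$ is Poisson with mean
$n$, and independent standard normal variables $G_1,\ldots,G_N$.  Keep
the jump $h(3j+G_i)v_i$ if $|G_i|\le j$, and discard it otherwise.
The kept jumps form a Poisson process.  Their lengths lie in
$[\ell,2\ell]$ and have intensity at most $n/h=\nu(2\ell)$.  So these
processes, for $j=j_0,j_0+1,\ldots$, can be regarded as independent
parts of the jump process of $\mu_\sigma$.

Attempt $j$ treats the $j$th part as follows.  Draw the $v_i$, let $A$
be the matrix with these columns, and let $S=AA\T$.  If
$S\succeq MI$, represent the standard normal vector $G=(G_i)$ as
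\begin{align} \label{e:G}
  G=G'+\frac1{\sqrt m}\sum_{l=1}^m\eta_l\,A\T S^{-1/2}\theta^{(l)},
\end{align}
where $G'\sim N(0,I-A\T S^{-1}A)$, the $\eta_l^2$ are chi-square with
$M$ degrees of freedom, the $\theta^{(l)}$ are copies of $\theta_M$,
and all are independent.  This is valid because
$\eta_l\theta^{(l)}\sim N(0,I)$.  Sample $G'$ and the $\eta_l$, but
not the $\theta^{(l)}$.  The attempt \emph{succeeds} if
\begin{align*}
  S\succeq MI,\qquad \max_i|G_i'|\le j/2,\qquad
  M/2\le\eta_l^2\le4M\ \text{ for all }l.
\end{align*}
If it fails, complete the sampling of $G$, record the sum of the kept
jumps, and go to attempt $j+1$.

Suppose it succeeds.  Since $|S^{-1/2}v_i|\le M^{-1/2}$, every
coordinate of $G-G'$ is at most $2\sqrt m\le j/2$ in absolute value,
whatever the $\theta^{(l)}$ are.  So no jump is discarded.  As
$AG'=0$, the sum of the jumps is
\begin{align*}
  3jh\sum_iv_i+\sum_{l=1}^m\rho_lQ_0^{1/2}\theta^{(l)},\qquad
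  Q_0=\frac SM\succeq I,\quad
  \rho_l=h\eta_l\sqrt{\frac Mm}\ge R:=\frac{hM}{\sqrt{2m}}.
\end{align*}
Given all that has been sampled, the last $m$ terms are independent
with distributions $B(\rho_l,Q_0,M)$, and they are independent of the
jumps not yet treated.

\smallskip\emph{Completion.}
Let $\epsilon$ be the largest number in $(0,\ell]$ with
$\vartheta(\epsilon)\le1/8$.  No jump of length less than $\epsilon$
has been treated.  Sample the untreated jumps longer than $\epsilon$
by thinning a Poisson process with intensity
$\nu(r)\,\dd r\,\sigma(\dd v)$.  Apart from a known shift, it remains
to sample from the convolution of $\pi_0$ and the $m$ distributions
$B(\rho_l,Q_0,M)$.  Apply Lemma \ref{l:ball} for $l=1,\ldots,m$,
first with $r_0=0$ and then with $r_0$ equal to the previous $r_*$.
If $r_*$ reaches $\epsilon$, sample the remaining $B(\rho_l,Q_0,M)$
directly.  Let $\bar r>0$ be the last value of $r_*$.  Sample
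$\pi_{\bar r}$ directly, and output the sum of the shift and all the
contributions.  By \eqref{e:ball1}, the output follows $\mu_\sigma$,
provided that some attempt succeeds.

\smallskip\emph{Cost.}
Call attempt $j$ \emph{good} if it succeeds and
$S\succeq(n/2)\Omega$.  The latter relation implies $S\succeq MI$.
Use \eqref{e:chernoff}, the fact that each $G_i'$ has conditional
variance at most 1, and the chi-square tail bound.  Since
$d\le K\le\sqrt n$, the probability that attempt $j$ is not good is at
most
\begin{align} \label{e:bad}
  \sqrt n\,e^{-\sqrt n/8}+2ne^{-j^2/8}+2me^{-cM}.
\end{align}
As $n=c2^{\alpha j}/j$, this depends only on $\alpha$ and $j$, and it
tends to 0 faster than any power of $2^{-j}$.  In particular, some
attempt succeeds almost surely.

Suppose attempt $j$ is the one that succeeds, and condition on it.
With $D=C(1+M\beta)\ge1$, $m$ applications of \eqref{e:ball2} give
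\begin{align*}
  \pr\{\bar r\le r\}\le\bigl[D(r/\epsilon)^{2-\alpha}\bigr]^m,\qquad
  0<r<\epsilon.
\end{align*}
Since $m(2-\alpha)>\alpha$, it follows that
$\E\bar r^{-\alpha}\le C\epsilon^{-\alpha}D^{\alpha/(2-\alpha)}$.
Also, $R^2\ge h^2n/(2m)\ge c\ell^{2-\alpha}/j^3$ and $L\le Cj$, so
\begin{align*}
  \epsilon^{-\alpha}\le\ell^{-\alpha}+C(L/R^2)^{\alpha/(2-\alpha)}
  \le C2^{\alpha j}j^{4\alpha/(2-\alpha)}.
\end{align*}
The uses of Lemma \ref{l:ball} take at most $mM\le C2^{\alpha j}$
draws.  Thus the expected number of draws in the completion is at most
\begin{align} \label{e:cost}
  C2^{\alpha j}j^{4\alpha/(2-\alpha)}D^{\alpha/(2-\alpha)}.
\end{align}
If the attempt is good, then $\beta\le2M/n$, so $M\beta\le8$ and
$D\le C$.  In any case $\beta\le1$, so \eqref{e:cost} is at most
$C2^{Cj}$.  Attempt $j$ itself takes $n_j\le C2^{\alpha j}$ draws on
average.  For $j>j_0$, it is made only if attempt $j-1$ is not good.
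By \eqref{e:bad}, the attempts with $j>j_0$, their completions, and
the completion of attempt $j_0$ when it is not good, contribute at
most $C$ to the expected number of draws.  The total is therefore at
most $C2^{\alpha j_0}j_0^{4\alpha/(2-\alpha)}$, and \eqref{e:j0} gives
the stated bound.

Finally, an attempt costs $O(Nd^2+d^3)$ operations, a directly sampled
jump costs $O(d)$, and the uses of Lemma \ref{l:ball} cost
$CMd^3\le Cnd^2$ on average.  The bound on operations follows in the
same way.

\section{An example with polynomial spectral density}
\label{s:example}
Consider first the linear density $P(v)=a+\ip\theta v$ studied in
\cite{chi}, Section 6, where $a\ge1$ and $\theta\in\Sph$.  The measure
$P\omega$ has mean $\theta/d$.  If $a>1$, then
$P/(a-1)\in\mathcal P_\kappa$ with $\kappa=(a+1)/(a-1)$.  For fixed
$a$, Theorem \ref{t:density} gives an exact sample in
$O(d^{1+\alpha})$ expected operations, for every $\alpha\in(0,2)$.  If
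$a=1$, then $\sigma=P\omega$ is a probability measure with
$K(\sigma)=d$.  A draw from it is obtained by taking $v\sim\omega$ and
reversing its sign with probability $(1-\ip\theta v)/2$, so Theorem
\ref{t:general} applies with $K=d$.

More generally, let $\sigma=P\omega$ be a probability measure with
$0\le P\le\kappa$.  A draw from $\sigma$ by rejection takes $\kappa$
evaluations of $P$ on average.  For a unit vector $u$, we have
$\omega\{v:|\ip uv|\le s\}\le s\sqrt d$.  Taking
$s=1/(2\kappa\sqrt d)$ shows that $u\T\Omega u\ge s^2/2$, that is,
\begin{align*}
  K(\sigma)\le8\kappa^2d.
\end{align*}
If $P$ is a polynomial, then $\bar\sigma$ is a finite combination of
moments of $\omega$, which are known in closed form.  Theorem
\ref{t:general} therefore gives an exact sampler for every polynomial
spectral density and every $\alpha\in(0,2)$.  This includes $\alpha=1$
and all the skewed distributions with $1<\alpha<4/3$, for which
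\cite{chi} does not guarantee a sampler.

\end{document}
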